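# Competitive Spatio-Temporal Gaussian Regression via Kalman Filtering with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile sensor that tracks a spatio-temporal Gaussian process (GP) by Kalman filtering eventually fills its memory. It must then discard information without knowing where it will measure next. We show that this choice can be made almost as well as if the whole path were known in advance. Performance is measured by the cumulative excess log-loss of the predictions along the path. For every kernel and every path, we give a deterministic online filter with $m$ states whose loss is at most $(m+1)/(m+1-n)$ times that of the best clairvoyant linear filter with $n\le m$ states. This is the Sleator–Tarjan ratio for paging, and no online linear filter, even a randomized one, can improve it. The same filter also competes with arbitrary nonlinear predictors that store a bounded number of bits. For separable kernels with rational time spectrum, we then give a policy for admitting and discarding *input locations* that is within a factor $1+\varepsilon$ of the clairvoyant $n$-state optimum and stores $O(n/\varepsilon^5)$ locations. None of these ratios depends on the horizon, the domain, the kernel or the noise level.

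## 1 Introduction

Gaussian process regression is a standard tool for reconstructing a field from noisy samples. When the field evolves in time, state-space methods replace the cubic batch computation with a Kalman recursion [2]. Todescato, Carron, Carli, Pillonetto and Schenato [1] proved a *Kalman representer theorem* in this setting. If the kernel is separable, its time spectrum is rational and the samples fall on a fixed finite set, then a finite-dimensional filter gives the exact estimate on the whole domain.

A moving sensor, however, keeps visiting new locations, and the exact filter keeps growing. The adaptive scheme of [1] therefore drops locations when memory is full. It leaves the choice of what to drop to an application-dependent heuristic, and its guarantee applies only after the location set has stopped changing. This leaves open the question that matters for a sensor that never stops: what should a filter forget, and how much does it lose by not knowing its future path?

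Related difficulties appear in several literatures. Streaming sparse GPs maintain a dictionary of inputs [3, 4], and some variants control the error of each compression step [5, 6]. Regret bounds for online kernel regression use a dictionary that grows with the effective dimension of the stream [7]. Budget perceptrons have fixed memory and compete with classifiers of bounded norm [8]. Reduced-order Kalman filters are classically designed offline [9]. Low-rank filters repeatedly truncate the difference between the prior and posterior covariances [10, 11]. Such a truncation, suitably weighted, is optimal for a single posterior [12].

We take instead the point of view of Sleator and Tarjan [13] on paging. Memory may be far too small to reproduce the exact posterior, so we compare an online filter with the best *memory-limited* filter designed with full knowledge of the path. To our knowledge, no guarantee of this kind was known for Kalman filtering or GP regression. The contributions are the following.

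- **An optimal forgetting rule.** A Kalman filter that inflates its covariance just enough to free one state has competitive ratio $(m+1)/(m+1-n)$ for every GP (Proposition 6). In contrast, dropping the oldest location, or the least informed direction, has unbounded ratio however large $m$ is (Example 5).
- **A matching lower bound.** The ratio cannot be improved, even with randomization (Proposition 7). This differs from paging, where randomization gives a logarithmic ratio [14].
- **Nonlinear competitors.** With $O(b/\varepsilon^2)$ states, the same filter is within $1+\varepsilon$ of every clairvoyant predictor with $b$ bits of memory (Proposition 9).
- **A competitive representer theorem.** Under the kernel assumptions of [1], an estimate made of $O(n/\varepsilon^5)$ spatial kernel sections is within $1+\varepsilon$ of every clairvoyant $n$-state filter (Proposition 10). The locations may change forever, and the policy that selects them does not depend on the time kernel.

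Several ingredients come from earlier work. Multiplicative inflation is common in data assimilation [17]. Our rule applies the shrinkage of Frequent Directions [16] to the logarithm of the precision, and its analysis is a matrix counterpart of the credit argument for weighted caching [15]. The location policy uses a one-sided form of the barrier sampling of [18], the sparsifiers of [19, 20], and the idea of shrinking before removing from [8].

Section 2 collects preliminaries and Section 3 states the problem. Sections 4 and 5 treat budgets on states and on locations, respectively. Section 6 discusses complexity and Section 7 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 GP regression along a path

Let $f$ be a zero-mean GP on $\mathcal X\times\mathbb R_+$ with kernel $K$. A *path* is a sequence $(x_k,t_k)$, $k=1,\dots,N$, with $t_1\le\dots\le t_N$. It is arbitrary, but it does not depend on the measured values or on the random choices of a filter. Equal times are allowed, so several sensors are covered. We scale $f$ so that the noise has unit variance:

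$$y_k=f_k+\xi_k,\qquad f_k:=f(x_k,t_k),\qquad \xi_k\sim\mathcal N(0,1).$$

The $\xi_k$ are independent of each other and of $f$.

### 2.2 Kalman filtering

We work in coordinates where the prior covariance of the state is the identity:

$$\theta_k=A_k\theta_{k-1}+w_k,\qquad f_k=c_k^T\theta_k. \tag{1}$$

Here $\|A_k\|\le1$, and $\theta_0\sim\mathcal N(0,I)$ and $w_k\sim\mathcal N(0,I-A_kA_k^T)$ are independent.

Every GP has this form along a path. One can take $A_k=I$ and let $c_k$ be the kernel section at $(x_k,t_k)$, in orthonormal coordinates of the span of the $N$ sections. Our algorithms use only inner products of vectors already seen, so this finite-dimensional description gives them no knowledge of the future.

The Kalman prediction and correction steps for an estimate $\hat\theta$ with covariance $P$ are

$$\hat\theta\leftarrow A_k\hat\theta,\qquad P\leftarrow\mathcal T_k(P):=A_kPA_k^T+I-A_kA_k^T, \tag{2}$$

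$$\hat\theta\leftarrow\hat\theta+\frac{Pc\,(y_k-c^T\hat\theta)}{1+c^TPc},\qquad P\leftarrow\mathcal U_c(P):=(P^{-1}+cc^T)^{-1}, \tag{3}$$

with $c=c_k$. Both maps are monotone in the semidefinite order and preserve $0\prec P\preceq I$. Moreover,

$$\log\det P-\log\det\mathcal U_c(P)=\log(1+c^TPc). \tag{4}$$

### 2.3 Spectral sparsification

Cohen, Nelson and Woodruff [20, Section 4], building on [19], proved the following. Given a matrix $Y$, a number $d\ge1$ and $\epsilon\in(0,1/2)$, one can compute in deterministic polynomial time a diagonal matrix $S$ with $O(d/\epsilon^2)$ nonzero entries such that

$$\|Y^TS^TSY-Y^TY\|\le\epsilon\,(\|Y\|^2+\|Y\|_F^2/d).$$

Taking $\epsilon=1/4$ gives the form we need.

**Lemma 1.** There is an absolute constant $c_0>0$ with the following property. Suppose $c_0m\ge1$, $\sum_{i=1}^m u_iu_i^T\preceq I$ and $\sum_i\|u_i\|^2\le c_0m$. Then one can compute weights $\tau_i\ge0$, at most $m/4$ of them nonzero, such that $\|\sum_i(\tau_i-1)u_iu_i^T\|\le1/2$.

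## 3 Problem Formulation

**Definition 2 (Filter with $m$ states).** An $m$-state filter is a recursion

$$s_0=0,\qquad s_k=M_k\begin{bmatrix}s_{k-1}\\ y_k\end{bmatrix}\in\mathbb R^m,$$

together with predictive densities $q_k$ for $y_k$ that depend on the data only through $s_{k-1}$. The filter is *online* if $M_k$ and $q_k$ depend on the path only up to step $k$. It is *clairvoyant* if they may depend on the whole path. It is *randomized* if they also depend on coins independent of the data.

The loss of a predictor is its log-loss in excess of that of an oracle who knows $f$:

$$L:=\sum_{k=1}^N\mathbb E\log\frac{p(y_k\mid f_k)}{q_k(y_k)}.$$

The expectation includes any coins. If $q_k=\mathcal N(\hat f_k,1+v_k)$ with $v_k$ nonrandom, and $e_k:=\mathbb E(f_k-\hat f_k)^2$, then

$$2L=\sum_k\log(1+v_k)+\sum_k\frac{e_k-v_k}{1+v_k}. \tag{5}$$

For given matrices $M_k$, the best $q_k$ is the conditional density of $y_k$ given $s_{k-1}$. It yields $2L=\sum_k\log(1+\mathrm{Var}[f_k\mid s_{k-1}])$.

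**Definition 3 (Competitive ratio).** Let $L_n^*$ be the infimum of $L$ over clairvoyant $n$-state filters. An online filter has ratio $\gamma$ against $n$ states if $L\le\gamma L_n^*$ on every path.

The benchmark includes every buffer of $n$ measurements and every linear filter of order $n$. If the time kernel has order $r$, it also includes the adaptive scheme of [1] with $n/r$ locations, under any discarding policy based on the path.

Section 4 needs no assumption on $K$. In Section 5 we use the kernel class of [1].

**Assumption 4 (Separable kernel).** $K(x,x',t,t')=K_{\rm s}(x,x')h(t-t')$, where $h(0)=1$ and $h$ has a rational spectrum of order $2r$.

In this case $h(\tau)=He^{F\tau}\Sigma_0H^T$ for $\tau\ge0$, where $\Sigma_0\succ0$ is the stationary covariance of an $r$-dimensional realization. Let $\phi_x$ be the section $K_{\rm s}(x,\cdot)$ in orthonormal coordinates, and write $\phi_k:=\phi_{x_k}$. Then (1) holds with

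$$A_k=I\otimes a_k,\qquad c_k=\phi_k\otimes\chi, \tag{6}$$

where $a_k=\Sigma_0^{-1/2}e^{F(t_k-t_{k-1})}\Sigma_0^{1/2}$ is a contraction, $t_0=0$, and $\chi=\Sigma_0^{1/2}H^T$ is a unit vector.

**Example 5 (Two natural rules fail).** Consider a field that is constant in time and has unit variance.

*(i) Dropping the least recently visited location.* Let $m$ locations share one value of the field, and let one more location $x_0$ have an independent value. Cycle $T$ times through these $m+1$ locations. The rule always drops $x_0$ before it is revisited, so $2L\ge T\log2$. Two states suffice for exact filtering, so $2L_2^*\le\log(1+T)+\log(1+mT)$.

*(ii) Dropping the least informed direction.* Take $m+1$ independent locations. Visit the first $m$ of them twice in a row each, and then visit the last one $T$ times. After each of these $T$ measurements its variance is $1/2$, against $1/3$ for the others, so it is dropped every time. Hence $2L\ge T\log2$, whereas $2L_1^*\le m\log3+\log(1+T)$.

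In both cases the ratio is unbounded in $T$, for every $m$.

## 4 Kalman Regression with $m$ States

Example 5 shows that a good rule must weigh how much is known about a direction against how long ago it was learned. Inflation does both. When $m+1$ directions are known better than under the prior, we multiply all their variances by the same factor, until one of them returns to its prior value and can be dropped.

> **Algorithm 1 (Kalman regression with minimal inflation).**
> Start from $\hat\theta=0$ and $P=I$. For $k=1,2,\dots$:
>
> 1. *Prediction.* Apply (2), set $v_k=c_k^TPc_k$, and output $q_k=\mathcal N(c_k^T\hat\theta,1+v_k)$.
> 2. *Correction.* Apply (3) with $c=c_k$.
> 3. *Inflation.* If $I-P$ has rank $m+1$, write $P=I-\sum_{i=1}^{m+1}(1-\pi_i)u_iu_i^T$, with orthonormal $u_i$ and $\pi_1\le\dots\le\pi_{m+1}<1$. With $\pi_i':=\pi_i/\pi_{m+1}$, set
> $$P\leftarrow I-\sum_{i=1}^{m}(1-\pi_i')u_iu_i^T,\qquad \hat\theta\leftarrow\sum_{i=1}^{m}\frac{1-\pi_i'}{1-\pi_i}\,u_iu_i^T\hat\theta .$$

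The estimate always lies in the range of $I-P$, which has dimension at most $m$ at the end of each step. Algorithm 1 is therefore a deterministic online $m$-state filter.

**Proposition 6 (Competitive Kalman regression).** For every GP, every path and every $n\le m$, Algorithm 1 satisfies

$$L\le\frac{m+1}{m+1-n}\,L_n^* .$$

Moreover, its true error covariance is at most the reported matrix $P$ at every step.

The algorithm does not depend on $n$, and the bound has no additive term. Doubling the memory gives a ratio below $2$, and $O(n/\varepsilon)$ states give $1+\varepsilon$. The constant is the paging ratio of [13] for caches of sizes $m+1$ and $n+1$, where the extra slot holds the incoming measurement.

**Proposition 7 (Optimality of the ratio).** Let $1\le n\le m$, $0<\gamma<(m+1)/(m+1-n)$ and $L_0>0$. There is a kernel satisfying Assumption 4 with $r=1$ such that every online $m$-state filter, randomized or not, has $L>\gamma L_n^*+L_0$ on some path.

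The proof of Proposition 6 also gives a bound on squared errors.

**Corollary 8 (Mean square error).** Suppose $\mathrm{Var}[f_k]\le\rho$ for all $k$. Let $e_k$ and $e_k^*$ be the mean square prediction errors of Algorithm 1 and of any clairvoyant filter with $n\le m$ states. Then

$$\sum_ke_k\le\frac{\rho}{\log(1+\rho)}\cdot\frac{m+1}{m+1-n}\sum_ke_k^* .$$

The first factor is below $1.45$ at unit signal-to-noise ratio and tends to $1$ as $\rho\to0$.

Linearity of the competitor can be dropped if its memory is counted in bits.

**Proposition 9 (Nonlinear competitors).** Consider any clairvoyant predictor whose state takes at most $2^b$ values, $b\ge1$, starts from a fixed value, and is updated by an arbitrary measurable function of the previous state and $y_k$. Let $L'$ be its loss. If $\beta:=2b\log2/(m+1)<1/4$, then Algorithm 1 satisfies

$$L\le\frac{L'}{1-2\sqrt\beta}.$$

## 5 Kalman Regression with $m$ Input Locations

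Algorithm 1 keeps $m$ numbers that depend on the data. On a continuous domain, however, each direction $u_i$ may involve every location visited so far. We now bound the entire memory under Assumption 4.

The filter keeps a list $Z$ of at most $m$ visited locations, possibly repeated, with weights $\omega_z>0$. Let $V$ be the span of $\{\phi_z:z\in Z\}$ and let $\Pi$ be the orthogonal projector onto $V$. We write $\Pi$ also for $\Pi\otimes I$. The filter also keeps a matrix $B\succeq0$ with range in $V$, which records the spatial information collected. Given $\eta\in(0,1]$, put

$$D:=\sum_{z\in Z}\omega_z\phi_z\phi_z^T,\qquad X:=\eta I+D-B,\qquad J:=P^{-1}-I,$$

and define the effective dimension $d(D):=\operatorname{tr}\big(D(\eta I+D)^{-1}\big)$.

The matrix $X$ is the margin by which the weighted list covers $B$. A new location is likely to be admitted if it lies in a direction where this margin is small. When the list is full, the filter first discounts its information and then thins the list.

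> **Algorithm 2 (Competitive adaptive strategy).**
> Start from $Z=\emptyset$, $B=0$, $\hat\theta=0$ and $P=I$. For $k=1,2,\dots$:
>
> 1. *Prediction.* Proceed as in Algorithm 1.
> 2. *Admission.* Let $\ell_k=\phi_k^TX^{-1}\phi_k$ and $p_k=\min\{1,2\ell_k\}$. With probability $p_k$, append $x_k$ to $Z$ with weight $1+4/p_k$.
> 3. *Correction.* Using the current list, let $\tilde\phi_k=\Pi\phi_k$. Add $\tilde\phi_k\tilde\phi_k^T$ to $B$, and apply (3) with $c=\tilde c_k:=\tilde\phi_k\otimes\chi$.
> 4. *Contraction.* If $|Z|=m$:
>    - Take the largest $\alpha\in(0,1]$ such that $d(\alpha D)\le c_0m$.
>    - Apply Lemma 1 to the vectors $\sqrt{\alpha\omega_z}\,(\eta I+\alpha D)^{-1/2}\phi_z$. Replace $\omega_z$ with $\tau_z\alpha\omega_z$, and delete the entries of weight zero.
>    - With the new projector $\Pi$ and $\kappa=\alpha/4$, replace the triple $(B,\;J,\;P^{-1}\hat\theta)$ with $(\kappa\Pi B\Pi,\;\kappa\Pi J\Pi,\;\kappa\Pi P^{-1}\hat\theta)$.

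The Appendix shows that $X$ stays positive definite. The vector $\hat\theta$ and the range of $J$ stay in $V\otimes\mathbb R^r$. Hence, for $t\ge t_k$, the estimate of the field has the representer form

$$\tilde f(x,t)=\sum_{z\in Z}\gamma_z(t)\,K_{\rm s}(z,x),$$

with coefficients that are linear in the filter state.

**Proposition 10 (Competitive Kalman representer theorem).** There are absolute constants $\varepsilon_0,c_1>0$ such that the following holds. Let Assumption 4 hold, and let $0<\varepsilon\le\varepsilon_0$, $n\ge1$, $\eta=\varepsilon^4$ and $m\ge n/\varepsilon^5$. Then, on every path, Algorithm 2 never stores more than $m$ locations and satisfies

$$L\le(1+c_1\varepsilon)\,L_n^* .$$

**Remark 11.** The competitor may keep any $n$ linear statistics, however many locations they involve. Since $L_n^*$ is at most the loss of Algorithm 1 with $n$ states, Proposition 9 also transfers to Algorithm 2. Note finally that $Z$, $D$ and $B$ depend neither on $h$ nor on the sampling times. One sequence of lists therefore serves all time kernels.

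## 6 Computational Complexity

If the state in (1) has dimension $d_\theta$, Algorithm 1 stores $O(md_\theta)$ numbers besides the model. Each step costs $O(m^2d_\theta)$ operations and $O(m)$ products with $A_k$. On a fixed grid of $M$ locations we have $d_\theta=rM$, so the cost per measurement is linear in $M$ once the spatial kernel matrix has been factored.

Algorithm 2 works in an orthonormal basis of $V$, maintained by Gram–Schmidt. It stores $m$ locations and $O(r^2m^2)$ real numbers. Steps 1–3 take $O(m)$ kernel evaluations and $O(r^3m^2)$ operations, since $X^{-1}$ changes by rank-one updates. A contraction takes time polynomial in $r$ and $m$, and occurs at most once every $3m/4$ steps. These costs do not depend on the length of the path or on the size of $\mathcal X$.

## 7 Conclusions & Future Works

We determined the exact price that a memory-limited linear filter pays for not knowing where it will measure next. It equals the classical paging ratio and is attained by minimal covariance inflation. For separable kernels, a single policy for discarding input locations comes within $1+\varepsilon$ of the clairvoyant optimum, with a number of locations linear in the competitor's memory.

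The guarantees concern predictions along the path, and the path may not react to the measured values. Removing the latter restriction is open. So is the best dependence on $\varepsilon$ in Proposition 10: for $r=1$, Proposition 7 requires order $n/\varepsilon$ locations, while we use order $n/\varepsilon^5$. The constants of Algorithm 2 were chosen for the proof and have not been tuned numerically.

## Appendix: Proofs of Propositions

### A.1 A potential function

The following quantity measures the information held by a competitor with covariance $Q$ and missing from a filter with covariance $P$. For $P,Q\succ0$, let

$$\Phi(P,Q):=\sum_i\max\{0,\log\lambda_i(Q^{-1}P)\}.$$

Let $\iota(\cdot)$ denote the number of positive eigenvalues. Sylvester's law of inertia and Cauchy's interlacing theorem give

$$\Phi(P,Q)=\int_1^\infty\iota(P-\lambda Q)\,\frac{d\lambda}{\lambda}=\max_U\,\log\frac{\det U^TPU}{\det U^TQU}. \tag{7}$$

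The maximum is over matrices with independent columns, and the empty matrix gives $0$. It is attained with $\iota(P-Q)$ columns. In particular, $\Phi$ is nonnegative, nondecreasing in $P$ and nonincreasing in $Q$.

**Lemma 12.** Let $P,P',Q\succ0$.

(a) $\Phi(\mathcal T_k(P),\mathcal T_k(Q))\le\Phi(P,Q)$.

(b) $\log(1+c^TPc)+\Phi(\mathcal U_c(P),\mathcal U_c(Q))\le\log(1+c^TQc)+\Phi(P,Q)$.

(c) If $P'\preceq I$ and $\operatorname{rank}(I-Q)\le n$, then

$$\Phi(P',Q)\le\Phi(P,Q)+\max_{U:\ \text{at most }n\text{ columns}}\log\frac{\det U^TP'U}{\det U^TPU}.$$

If also $P'\preceq e^\delta P$ with $\delta\ge0$, the last term is at most $n\delta$.

*Proof.* (a) For $\lambda\ge1$,

$$\mathcal T_k(P)-\lambda\mathcal T_k(Q)=A_k(P-\lambda Q)A_k^T-(\lambda-1)(I-A_kA_k^T).$$

This matrix has at most $\iota(P-\lambda Q)$ positive eigenvalues. Integrate using (7).

(b) Write $Q=YY^T$ and $P=Y\operatorname{diag}(\lambda_i)Y^T$, and set $R=Y\operatorname{diag}(\min\{\lambda_i,1\})Y^T$. Then $R\preceq P$, $R\preceq Q$ and $\Phi(P,Q)=\log\det P-\log\det R$. By monotonicity and (4),

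$$\begin{aligned}\Phi(\mathcal U_c(P),\mathcal U_c(Q))&\le\Phi(\mathcal U_c(P),\mathcal U_c(R))=\log\det\mathcal U_c(P)-\log\det\mathcal U_c(R)\\&=\Phi(P,Q)-\log(1+c^TPc)+\log(1+c^TRc).\end{aligned}$$

The claim follows from $c^TRc\le c^TQc$.

(c) We have $\iota(P'-Q)\le\iota(I-Q)\le n$. Take a maximizer $U$ in (7) for $(P',Q)$ with at most $n$ columns, and multiply and divide by $\det U^TPU$. ∎

Now fix a clairvoyant $n$-state filter with states $s_k$. If it is randomized, condition on its coins. Put

$$Q_k=\mathrm{Cov}[\theta_k\mid s_k],\qquad v_k^*=\mathrm{Var}[f_k\mid s_{k-1}],\qquad C^*=\sum_k\log(1+v_k^*).$$

Its loss is at least $C^*/2$. We have $Q_0=I$ and $v_k^*=c_k^T\mathcal T_k(Q_{k-1})c_k$. The matrix $I-Q_k$ is the covariance of $\mathbb E[\theta_k\mid s_k]$, so its rank is at most $n$. Since $s_k$ is a function of $(s_{k-1},y_k)$, we also have $Q_k\succeq\mathcal U_{c_k}(\mathcal T_k(Q_{k-1}))\succ0$. Parts (a) and (b) therefore give, for every $P\succ0$,

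$$\log\big(1+c_k^T\mathcal T_k(P)c_k\big)+\Phi\big(\mathcal U_{c_k}(\mathcal T_k(P)),Q_k\big)\le\log(1+v_k^*)+\Phi(P,Q_{k-1}). \tag{8}$$

For both of our algorithms we write $C:=\sum_k\log(1+v_k)$.

### A.2 Proof of Proposition 6 and Corollary 8

*The reported covariance is valid.* At an inflation from $P$ to $P'$, the estimate is multiplied by

$$\Delta=\sum_{i=1}^m\frac{1-\pi_i'}{1-\pi_i}u_iu_i^T .$$

This matrix commutes with $P$, and satisfies $0\preceq\Delta\preceq I$ and $\Delta(I-P)=I-P'$.

Consider a modified filter that also adds to $\hat\theta$, at each inflation, independent zero-mean Gaussian noise with covariance $\Delta(I-\Delta)(I-P)$. We claim that the modified filter always satisfies

$$\mathrm{Cov}(\hat\theta)=\mathrm{Cov}(\theta_k,\hat\theta)=I-P.$$

Equivalently, $\theta_k-\hat\theta$ is independent of $\hat\theta$ and has covariance $P$. The steps (2) and (3) preserve this property by the usual Kalman argument. After an inflation, the cross-covariance is $\Delta(I-P)=I-P'$. The covariance of $\hat\theta$ is $\Delta^2(I-P)+\Delta(I-\Delta)(I-P)=I-P'$. This proves the claim.

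The added noise enters linearly and is independent of the field and the data. Removing it can only decrease the error covariance. Hence the error covariance of Algorithm 1 is at most $P$. In particular $e_k\le v_k$, and (5) gives $2L\le C$.

*The total inflation is small.* Let $\delta_k=-\log\pi_{m+1}$ if step $k$ inflates, and $\delta_k=0$ otherwise. The quantity $-\log\det P=\Phi(I,P)$ starts at zero and stays nonnegative. Prediction does not increase it, by Lemma 12(a) and $\mathcal T_k(I)=I$. Correction increases it by $\log(1+v_k)$. Inflation decreases it by exactly $(m+1)\delta_k$. Therefore

$$(m+1)\sum_k\delta_k\le C. \tag{9}$$

*Comparison.* Inflation gives $P'\preceq I$ and $P'\preceq e^{\delta_k}P$. By Lemma 12(c), it raises $\Phi(P,Q_k)$ by at most $n\delta_k$. Summing (8), with $\Phi(I,I)=0$ and $\Phi\ge0$, we obtain

$$C\le C^*+n\sum_k\delta_k\le C^*+\frac{n}{m+1}\,C .$$

Thus $C\le\frac{m+1}{m+1-n}C^*$. Taking the infimum over competitors proves Proposition 6.

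For Corollary 8, concavity of the logarithm and $v_k\le\rho$ give $e_k\le v_k\le\frac{\rho}{\log(1+\rho)}\log(1+v_k)$. For the competitor, $\log(1+v_k^*)\le v_k^*\le e_k^*$. ∎

### A.3 Proof of Proposition 7

Let $\mathcal X$ be the unit sphere of $\mathbb R^{m+1}$, let $t_k=k$, and take

$$K=\rho\,x^Tx'\,e^{-|t-t'|/\rho}.$$

Then $f_k=\sqrt\rho\,x_k^T\theta_k$ with $\theta_k\in\mathbb R^{m+1}$. Let $N=n+T(m+1)$, and draw the $x_k$ independently and uniformly.

*Online filters.* Condition on the coins and on $x_1,\dots,x_{k-1}$. The matrix $I-\mathrm{Cov}[\theta_k\mid s_{k-1}]$ has rank at most $m$ and does not depend on $x_k$. Let $u$ be a unit vector in its kernel. Then $\mathrm{Var}[f_k\mid s_{k-1}]\ge\rho\,(u^Tx_k)^2$. The number $\kappa_m:=-\mathbb E\log(u^Tx_k)^2$ is finite and depends only on $m$. So the average of $2L$ over paths is at least $N(\log\rho-\kappa_m)$.

*A clairvoyant filter.* Store the first $n$ measurements. Split the remaining steps into $T$ rounds, each made of $m+1-n$ *early* steps followed by $n$ *late* steps. Each round starts with the previous $n$ measurements in memory.

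Almost surely, the locations of these $n$ measurements and of the early steps form a basis of $\mathbb R^{m+1}$. Expand each late location in this basis as $x_k=\sum_j\alpha_{kj}x_j$. During the early steps, the filter uses its $n$ states to accumulate the $n$ sums $\sum_j\alpha_{kj}y_j$. At a late step $k$, it predicts from the corresponding sum and then overwrites that sum with $y_k$. The round thus ends with the last $n$ measurements in memory.

The error of the sum at a late step is

$$\sum_j\alpha_{kj}\big(\sqrt\rho\,x_j^T(\theta_k-\theta_j)-\xi_j\big).$$

Each bracket has variance at most $2(k-j)+1$. For a fixed path, the late steps therefore contribute a loss that stays bounded as $\rho\to\infty$. With the best predictive densities, every step contributes at most $\frac12\log(1+\rho)$. By dominated convergence, the average of twice this filter's loss is at most

$$\big(n+T(m+1-n)+o(1)\big)\log\rho .$$

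Choose $T$ so that $N>\gamma\,(n+T(m+1-n))$, and then take $\rho$ large. For every online filter, the average of its loss minus $\gamma$ times the clairvoyant loss then exceeds $L_0$. Hence the inequality holds on some path. ∎

### A.4 Proof of Proposition 9

Cut $\{1,\dots,N\}$ into consecutive blocks, closing a block as soon as the sum of its $\delta_k$ exceeds $\sqrt\beta$. By (9), at most $C/((m+1)\sqrt\beta)$ blocks follow the first one.

For a block $\mathcal B$, let $K_{\mathcal B}$ be the covariance of $(f_k)_{k\in\mathcal B}$. Let $v_k^{\mathcal B}$ be the prediction variances of the exact Kalman filter restarted from the prior at the beginning of $\mathcal B$. For $\lambda\ge1$ we have

$$\mathcal T_k(\lambda P)\preceq\lambda\mathcal T_k(P),\qquad \mathcal U_c(\lambda P)\preceq\lambda\,\mathcal U_c(P).$$

Algorithm 1 enters the block with $P\preceq I$, and the inflations that precede any prediction in the block sum to at most $\sqrt\beta$. By induction, $v_k\le e^{\sqrt\beta}v_k^{\mathcal B}$. Consequently,

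$$e^{-\sqrt\beta}\sum_{k\in\mathcal B}\log(1+v_k)\le\sum_{k\in\mathcal B}\log(1+v_k^{\mathcal B})=\log\det(I+K_{\mathcal B}).$$

Given the competitor's state at the beginning of $\mathcal B$, the product of its predictive densities is a density for $y_{\mathcal B}$. Its expected log-loss is thus at least the conditional differential entropy of $y_{\mathcal B}$ given that state. Conditioning on a variable with $2^b$ values lowers entropy by at most $b\log2$. So the block contributes at least $\log\det(I+K_{\mathcal B})-2b\log2$ to $2L'$, and nothing is subtracted for the first block.

Summing over blocks gives $e^{-\sqrt\beta}C\le2L'+\sqrt\beta\,C$. The claim follows from $e^{-\sqrt\beta}\ge1-\sqrt\beta$ and $2L\le C$. ∎

### A.5 Proof of Proposition 10

We first bound the effect of corrupted data on a sequence of optimal predictions.

**Lemma 13.** Let $z$ be the sum of a zero-mean Gaussian signal and independent standard Gaussian noise. For $k$ in some set of indices, let $g_k^Tz$ be the best predictor of the $k$-th signal entry from $z_1,\dots,z_{k-1}$, with error variance $\sigma_k^2$. Let $\mu$ be any zero-mean random vector with covariance $E$. Then

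$$\sum_k\frac{\mathbb E(g_k^T\mu)^2}{1+\sigma_k^2}\le2\|E\|_F\Big(\sum_k\log(1+\sigma_k^2)\Big)^{1/2}.$$

*Proof.* Let $W$ have rows $g_k^T/\sqrt{1+\sigma_k^2}$. The noise contributes $\|g_k\|^2$ to $\sigma_k^2$, so

$$\|W\|_F^2\le\sum_k\frac{\sigma_k^2}{1+\sigma_k^2}\le\sum_k\log(1+\sigma_k^2).$$

Let $W_0z$ be the vector with entries $z_k/\sqrt{1+\sigma_k^2}$, so that $\|W_0\|\le1$. The normalized innovations $(W_0-W)z$ have identity covariance, and $\mathrm{Cov}(z)\succeq I$. Hence $\|W_0-W\|\le1$ and $\|W\|\le2$. The left side of the claim equals $\operatorname{tr}(EW^TW)$, which is at most $\|E\|_F\|W\|\|W\|_F$. ∎

The contractions split the steps into *epochs*, indexed by $j$. Let $N_a$ be the number of admissions, $N_c$ the number of contractions, and $\alpha_j$ the discount factors. Then $N_a\ge\frac34mN_c$. Put

$$\psi_k:=\phi_k-\tilde\phi_k,\qquad R_j:=\Big\|\sum_{k\in\text{epoch }j}\psi_k\psi_k^T\Big\|_F,\qquad C_j:=\sum_{k\in\text{epoch }j}\log(1+v_k).$$

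All these quantities depend on the coins but not on the data. We write $\mathbf E$ for expectation over the coins, and $O(\cdot)$ hides absolute constants. We take $\varepsilon_0\le1$ small enough that $c_0m\ge1$.

**Step 1: invariants.** We show that $X\succ0$ at all times. An admission adds $(4/p_k)\phi_k\phi_k^T$ to $X$. Suppose $x_k$ is not admitted. Then $\ell_k<1/2$. Since $X=\eta I$ on $V^\perp$,

$$\ell_k=\tilde\phi_k^TX^{-1}\tilde\phi_k+\|\psi_k\|^2/\eta, \tag{10}$$

and so $X-\tilde\phi_k\tilde\phi_k^T\succ0$.

At a contraction, let primes denote new values, let $\Pi$ be the new projector, and put $\Pi^\perp=I-\Pi$. Lemma 1 gives

$$\tfrac12(\eta I+\alpha D)\preceq\eta I+D'\preceq\tfrac32(\eta I+\alpha D). \tag{11}$$

Since $B\preceq\eta I+D$, we get $\kappa B\preceq\frac14(\eta I+\alpha D)\preceq\frac12(\eta I+D')$. Compressing this inequality by $\Pi$ and by $\Pi^\perp$ gives

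$$X'\succeq\tfrac12(\eta I+D'),\qquad\kappa\,\Pi^\perp B\Pi^\perp\preceq\tfrac\eta2I. \tag{12}$$

In particular $X'\succ0$.

Next, for a spatial vector $u$, let $J_u=(u\otimes I)^TJ(u\otimes I)$. We claim that

$$J\preceq B\otimes I,\qquad\operatorname{tr}J_u\le u^TBu\quad\text{for all }u. \tag{13}$$

Correction preserves both relations because $\|\chi\|=1$. Contraction preserves them because it applies the same compression to $J$ and $B$. For prediction, write $J=\Gamma^T\Gamma$. By the matrix inversion lemma,

$$\mathcal T_k(P)^{-1}-I=A_k\Gamma^T\big(I+\Gamma(I-A_k^TA_k)\Gamma^T\big)^{-1}\Gamma A_k^T\preceq A_kJA_k^T .$$

Since $A_k=I\otimes a_k$ with $\|a_k\|\le1$, both relations are preserved.

Combining (12), (13) and $\operatorname{rank}B\le m$, at every contraction we have

$$\|\kappa\Pi^\perp J\Pi^\perp\|\le\frac\eta2,\qquad \operatorname{tr}(\kappa\Pi^\perp J\Pi^\perp)\le\frac{\eta m}2,\qquad\|\kappa\Pi^\perp J\Pi^\perp\|_F^2\le\eta^2m. \tag{14}$$

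**Step 2: the cost of the location policy.** We prove that

$$m\,\mathbf E\Big[N_c+\sum_j\log\frac1{\alpha_j}\Big]=O\Big(\frac{\mathbf EC}{\eta}\Big),\qquad\mathbf E\sum_jR_j^2=O(\eta\,\mathbf EC). \tag{15}$$

Let $\Lambda(Y)=\log\det(Y/\eta)$, and let $\mathcal G$ be the total increase of $\Lambda(\eta I+D)$ caused by admissions.

We first bound $\mathcal G$. From $\eta I+D\succeq B$ and $\eta I+D\succeq\eta I$, we get $\eta I+D\succeq\frac\eta2(I+B)$. From (13), $v_k\ge\phi_k^T(I+B)^{-1}\phi_k$. The weight added at step $k$ has conditional mean at most $5$. By Jensen's inequality, the conditional mean increase of $\Lambda(\eta I+D)$ is at most

$$\log(1+10v_k/\eta)\le\frac{10}{\eta}\log(1+v_k).$$

Hence $\mathbf E\mathcal G\le10\,\mathbf EC/\eta$.

We next count admissions. Consider the change of $\Lambda(X)$ in the admission and correction steps. If $\ell_k\ge1/2$, it equals $\log(1+4\ell_k)\ge\log3\ge p_k/2$. If $\ell_k<1/2$, then by (10) its conditional mean is at least

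$$2\ell_k\log3+(1-2\ell_k)\log(1-\ell_k)\ge2\ell_k\log3-\ell_k\ge p_k/2 .$$

At all times $\Lambda(X)\le\Lambda(\eta I+D)$. Just after a contraction, (12) gives $\Lambda(X)\ge\Lambda(\eta I+D)-\frac m4\log2$, because the two matrices agree on $V^\perp$ and $\dim V\le m/4$. Summing over epochs,

$$\tfrac12\mathbf EN_a\le\mathbf E\mathcal G+\tfrac m4\log2\;\mathbf EN_c\le\mathbf E\mathcal G+\tfrac14\mathbf EN_a .$$

Therefore $\mathbf EN_a\le40\,\mathbf EC/\eta$.

Replacing $D$ with $\alpha D$ lowers $\Lambda(\eta I+D)$ by

$$\int_\alpha^1d(\lambda D)\,\frac{d\lambda}{\lambda}\ge c_0m\log\frac1\alpha .$$

By (11), sparsification then raises it by at most $m$. Since it starts at zero and stays nonnegative, $c_0m\sum_j\log(1/\alpha_j)\le\mathcal G+mN_c$. Together with $mN_c\le\frac43N_a$, this proves the first bound in (15).

For the second bound, let $u_k$ be the normalized component of $\phi_k$ orthogonal to $V$ *before* the admission step, with $u_k=0$ if that component vanishes. Let $o_k\in\{0,1\}$ indicate admission. If $o_k=1$, then $\psi_k=0$. Otherwise, (10) gives $\psi_k\psi_k^T\preceq\frac\eta2p_ku_ku_k^T$.

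Within an epoch, the nonzero $u_k$ with $o_k=1$ are orthonormal. With all sums taken over epoch $j$,

$$R_j^2\le\frac{\eta^2}4\Big\|\sum p_ku_ku_k^T\Big\|_F^2\le\frac{\eta^2}2\Big(\sum o_k+\Big\|\sum(o_k-p_k)u_ku_k^T\Big\|_F^2\Big).$$

The vector $u_k$ and the epoch containing step $k$ are determined by the earlier coins. So step $k$ increases the last squared norm by at most $p_k$ in conditional mean. Hence $\mathbf E\sum_jR_j^2\le\eta^2\,\mathbf EN_a$, which completes (15).

**Step 3: virtual measurements.** Fix the coins in Steps 3–5, so that the filter is linear. As in A.2, we may add independent zero-mean noise at each contraction, since this only increases the errors $e_k$. We describe the memory through virtual measurements, a device also used in [1].

We claim that at the start of each epoch, with $\theta$ the current state,

$$J=\Gamma^T\Gamma,\qquad P^{-1}\hat\theta=\Gamma^T(s+\nu),\qquad s=\Gamma\theta+\zeta. \tag{16}$$

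Here $\zeta$ is standard Gaussian, independent of $\theta$ and of all later process and measurement noises. The vector $\nu$ is a zero-mean *misfit*, jointly Gaussian with the other variables. In the first epoch these vectors are empty.

Assume (16). For $k$ in the epoch, define

$$\tilde y_k=\tilde c_k^T\theta_k+\xi_k,\qquad\mu_k=y_k-\tilde y_k=(\psi_k\otimes\chi)^T\theta_k .$$

Within the epoch, the algorithm is the exact Kalman filter for the data $\tilde z=(s,\tilde y)$, but it is fed with $\tilde z+(\nu,\mu)$. Since $\mathrm{Cov}(\mu_k,\mu_l)=\psi_k^T\psi_l\,h(t_k-t_l)$ and $|h|\le1$,

$$\|\mathrm{Cov}(\mu)\|_F\le R_j. \tag{17}$$

At the end of the epoch, regress $\tilde z$ on the current state. This gives $\tilde z=M\theta+\zeta_1$, where $\zeta_1$ is independent of $\theta$ and has covariance $\Sigma\succeq I$. Before the contraction,

$$J=M^T\Sigma^{-1}M,\qquad P^{-1}\hat\theta=M^T\Sigma^{-1}\big(\tilde z+(\nu,\mu)\big).$$

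Take a fresh standard Gaussian vector $\zeta_2$, and put

$$\begin{gathered}\Gamma'=\sqrt\kappa\,\Sigma^{-1/2}M\Pi,\qquad\zeta'=\sqrt\kappa\,\Sigma^{-1/2}\zeta_1+\sqrt{1-\kappa}\,\zeta_2,\\ \nu'=\sqrt\kappa\,\Sigma^{-1/2}\big((\nu,\mu)+M\Pi^\perp\theta\big).\end{gathered}$$

Then $\Gamma'^T\Gamma'=\kappa\Pi J\Pi$ and

$$\Gamma'^T(\Gamma'\theta+\zeta'+\nu')=\kappa\Pi P^{-1}\hat\theta+\sqrt{1-\kappa}\,\Gamma'^T\zeta_2 .$$

The last term is the noise that we add. This proves (16) for the next epoch.

Now let $S_j=\|\mathrm{Cov}((\nu,\mu))\|_F$ in epoch $j$. Write every Gaussian vector as a matrix times one common standard Gaussian vector. Then $\|\mathrm{Cov}(\cdot)\|_F^{1/2}$ is the Schatten 4-norm of that matrix, so it satisfies the triangle inequality. Using $\sqrt\kappa\le1/2$, $\Sigma\succeq I$, (14) and (17), we get $S_1\le R_1$ and

$$\sqrt{S_{j+1}}\le\tfrac12\sqrt{S_j}+(\eta^2m)^{1/4}+\sqrt{R_{j+1}} .$$

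Taking $\ell^4$ norms over $j$ gives $\sum_jS_j^2=O(\sum_jR_j^2+\eta^2mN_c)$. By (15),

$$\mathbf E\sum_jS_j^2=O(\eta\,\mathbf EC). \tag{18}$$

**Step 4: the loss is close to $C/2$.** We use the elementary inequalities

$$(a+b)^2\le(1+\varepsilon)a^2+\frac2\varepsilon b^2,\qquad\frac4\varepsilon\,a\sqrt b\le\varepsilon b+\frac{4a^2}{\varepsilon^3}, \tag{19}$$

where $b\ge0$ in the second one.

Let $g_k^T\tilde z$ be the best predictor of $f_k$ from the entries of $\tilde z$ that precede $\tilde y_k$. Its error variance is $v_k$. The vector $c_k-\tilde c_k$ is orthogonal to $V\otimes\mathbb R^r$, which contains the conditional mean of $\theta_k$ and the range of $I-P$. So $g_k^T\tilde z$ is also the best predictor of $\tilde c_k^T\theta_k$, with error variance $v_k-\|\psi_k\|^2\le v_k$.

The algorithm predicts $g_k^T(\tilde z+(\nu,\mu))$. Therefore

$$e_k-v_k\le\varepsilon v_k+\frac2\varepsilon\,\mathbb E\big(g_k^T(\nu,\mu)\big)^2 .$$

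By Lemma 13 applied to $\tilde z$, the sum of $(e_k-v_k)/(1+v_k)$ over epoch $j$ is at most $\varepsilon C_j+\frac4\varepsilon S_j\sqrt{C_j}$. By (19), this is at most $2\varepsilon C_j+4S_j^2/\varepsilon^3$. We average (5) over the coins and use (18) with $\eta=\varepsilon^4$ to obtain

$$2L\le(1+O(\varepsilon))\,\mathbf EC. \tag{20}$$

**Step 5: comparison with the competitor.** In epoch $j$, consider the exact Kalman filter for the data $\bar z=(s,y)=\tilde z+(0,\mu)$. It starts from the same covariance as the algorithm but uses the true vectors $c_k$. Let $\bar v_k$ be its prediction variances, $\bar g_k$ its weights and $\bar P$ its final covariance. Put $\bar C_j=\sum\log(1+\bar v_k)$, summed over the epoch.

Since $v_k$ is the smallest error variance achievable from the past of $\tilde z$,

$$v_k\le\mathbb E(f_k-\bar g_k^T\tilde z)^2\le(1+\varepsilon)\bar v_k+\frac2\varepsilon\,\mathbb E\big(\bar g_k^T(0,\mu)\big)^2 .$$

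By concavity, $\log(1+v_k)\le\log(1+\bar v_k)+(v_k-\bar v_k)/(1+\bar v_k)$. Lemma 13 applied to $\bar z$, with (17) and (19), gives

$$C_j\le(1+2\varepsilon)\bar C_j+4R_j^2/\varepsilon^3. \tag{21}$$

The exact filter satisfies (8) at each step of the epoch. It remains to bound the increase of $\Phi$ when $\bar P$ is replaced first with the algorithm's final covariance $P$, and then with the contracted covariance $P'$.

For the first replacement, let $U$ have at most $n$ columns, normalized so that $U^T\bar PU=I$. Write $\mathbb E[U^T\theta\mid\bar z]=W^T\bar z$. The noise in $\bar z$ contributes $W^TW$ to the error covariance, so $W^TW\preceq I$. Let $E=\mathrm{Cov}((0,\mu))$. Using the estimator $W^T\tilde z$ gives $U^TPU\preceq2(I+W^TEW)$. Hence

$$\log\det U^TPU\le n\log2+\operatorname{tr}(W^TEW)\le n\log2+\sqrt n\,R_j\le2n+R_j^2 .$$

By Lemma 12(c), $\Phi$ increases by at most $2n+R_j^2$.

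For the second replacement, we have $J\preceq2\Pi J\Pi+2\Pi^\perp J\Pi^\perp$. So (14) gives $\kappa(I+J)\preceq2(I+J')$, that is, $P'\preceq(8/\alpha_j)P$. By Lemma 12(c), $\Phi$ increases by at most $n\log(8/\alpha_j)$.

Summing (8) over all steps, and using $2+\log8<5$,

$$\sum_j\bar C_j\le C^*+\sum_jR_j^2+n\Big(5N_c+\sum_j\log\frac1{\alpha_j}\Big).$$

We insert this into (21), average over the coins and apply (15):

$$\mathbf EC\le(1+2\varepsilon)\,C^*+O\Big(\frac\eta{\varepsilon^3}+\frac n{\eta m}\Big)\mathbf EC=(1+2\varepsilon)\,C^*+O(\varepsilon)\,\mathbf EC .$$

The quantity $\mathbf EC$ is finite, since $v_k\le K_{\rm s}(x_k,x_k)$. For $\varepsilon_0$ small enough, it follows that $\mathbf EC\le(1+O(\varepsilon))C^*$. Combining this with (20) and taking the infimum over competitors gives $L\le(1+c_1\varepsilon)L_n^*$. ∎
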